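\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Id}{\operatorname{Id}}

\begin{document}

\title{\vspace{-3em}\textbf{Convergence and Optimal Rate of the Product of Two Projections with Random Relaxation Parameters Beyond Two}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider alternating projections in which one projection is relaxed by independent and identically distributed parameters $\lambda_k\geq1$ and, more generally, the forward-backward method with such step sizes. For general cutters, convergence requires $\E\lambda(2-\lambda)\geq0$. We show that for projections even the mean of $\lambda$ may be infinite. What matters is the logarithmic derivative of the truncated mean $\E\min\{\lambda,y\}$. If it is small in $L^s$ for some $s<2$ and $\lambda$ is integer-valued, then the method converges almost surely. If it is not in $L^2$, then the iterates can be unbounded. We also prove that the largest factor by which such parameters can speed up linear convergence, over all problems with condition number $\kappa$, is $\exp((\log\kappa)^{1/2+o(1)})$. In particular, random step sizes accelerate gradient descent on the whole class of smooth strongly convex functions, but not by any power of the condition number. The arcsine step sizes, which are optimal for separable functions, can diverge.
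\end{abstract}

\section{Introduction}

Let $A$ and $B$ be closed and convex subsets of a real Hilbert space $\mathcal H$ with $A\cap B\neq\emptyset$. The \emph{convex feasibility problem} is to
\begin{equation}\label{int:CFP}
  \text{find a point in } A\cap B.
\end{equation}
We write $T_\lambda:=\Id+\lambda(T-\Id)$ for the $\lambda$-relaxation of an operator $T$. Cegielski, Reich and Zalas \cite{CRZ25} have shown that the product $(P_B)_\mu(P_A)_\lambda$, and indeed the product of any two relaxed cutters, can be used for such problems whenever $\lambda\mu<4$. In their numerical example, $\mu=1$ and $\lambda=3$. The price of a parameter beyond two is that the product has to be damped, and the damping shortens the long step again.

In this paper we drop the damping and take long steps only occasionally. We consider the method
\begin{equation}\label{int:xk}
  x^0\in\mathcal H,\qquad x^{k+1}:=P_B(P_A)_{\lambda_k}(x^k),\qquad k=0,1,2,\ldots,
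\end{equation}
where $\lambda_0,\lambda_1,\ldots$ are independent copies of a random variable $\lambda\geq1$. For $\lambda\equiv1$ this is the method of alternating projections. Our first question concerns how far beyond two one may go.

\begin{center}
\emph{(Q1) For which laws of $\lambda$ does method \eqref{int:xk} converge almost surely, whatever the sets $A$ and $B$ are?}
\end{center}

Random parameters which exceed two, called super relaxations, have been studied by Combettes and Madariaga \cite{CM25}; see also \cite{CM26}. In our setting their basic requirement is $\E\lambda(2-\lambda)>0$, which forces $\E\lambda<2$. For general cutters no law with $\E\lambda(2-\lambda)<0$ is admissible; see Example \ref{ex:cutter}. On the other hand, deterministic parameter ranges are known to widen when the operators come from convex functions \cite{NAG25}. It is therefore natural to ask whether projections tolerate much longer random steps, and whether anything is gained by taking them.

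\begin{center}
\emph{(Q2) By how much can random relaxation parameters beyond two speed up the convergence?}
\end{center}

Method \eqref{int:xk} is the projected gradient method for $\frac12d(\cdot,A)^2$ with step sizes $\lambda_k$, so (Q2) is also a question about gradient methods. For quadratic functions with condition number $K$, random steps yield a speed-up of order $\sqrt K$ when $1/\lambda$ has the arcsine law on $(1/K,1)$; see Kalousek \cite{Kal17}. Altschuler and Parrilo \cite{AP24} have proved the same for separable strongly convex functions, leaving the general case open. Carefully ordered \emph{deterministic} schedules of long steps give a polynomial speed-up without separability \cite{AP25,BA25,ZLDC25}. We do not know of an earlier result which either obtains or rules out an unbounded speed-up by independent steps on general convex problems.

We answer both questions in terms of the truncated mean $M(y):=\E\min\{\lambda,y\}$ and the integrals
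\begin{equation}\label{int:Es}
  \mathcal E_s:=\int_1^\infty\left(\frac{d\log M(y)}{d\log y}\right)^{s}\frac{dy}{y}.
\end{equation}
The critical exponent in (Q1) turns out to be $s=2$. If $\lambda$ is integer-valued and $\mathcal E_s$ is small for some $s<2$, then the method converges weakly, and it converges in norm or linearly under the usual regularity assumptions (Theorem \ref{thm:main}). This covers laws with an infinite mean. If $\mathcal E_2=\infty$, then the iterates are unbounded for some pair of subspaces (Theorem \ref{thm:div}). The answer to (Q2), for $\kappa$-linearly regular pairs, is the factor
\begin{equation}\label{int:factor}
  \exp\big((\log\kappa)^{1/2+o(1)}\big);
\end{equation}
see Theorem \ref{thm:limit} and Corollary \ref{cor:rate}. The same factor is optimal for gradient descent on smooth strongly convex functions. Thus randomness alone does accelerate, but the polynomial gain of \cite{AP24} does not survive without separability.

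Our main tool is Lemma \ref{lem:profile}. It says that the distribution function of the squared step lengths along an orbit, viewed as an element of $L^2$, depends on the starting point in a Lipschitz manner, up to a delay of two steps. This turns the nonlinear iteration into a perturbed shift, for which we construct a Lyapunov function.

Section \ref{sec:prelim} fixes the setting and collects the facts we need. Section \ref{sec:main} is devoted to (Q1) and Section \ref{sec:appl} to (Q2).

\section{Preliminaries}\label{sec:prelim}

We put $t_+:=\max\{t,0\}$ and $\mathbb N:=\{1,2,\ldots\}$. The Lebesgue measure of a set $I\subseteq\mathbb R$ is $|I|$, and $d(x,A)$ is the distance from $x$ to $A$. Starting points are deterministic.

\subsection{Forward-Backward Operators}

Throughout, $f\colon\mathcal H\to\mathbb R$ is convex and has a $1$-Lipschitz gradient, and $g\colon\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. We assume that $F:=f+g$ has a nonempty set $Z$ of minimizers, and we denote its minimal value by $F_*$. For $\lambda>0$, put
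\begin{equation}
  V^{[\lambda]}:=\operatorname{prox}_{\lambda g}(\Id-\lambda\nabla f),\qquad V:=V^{[1]},\qquad G:=\Id-V.
\end{equation}
Then $\operatorname{Fix}V^{[\lambda]}=Z$. We study the method
\begin{equation}\label{eq:method}
  x^0\in\mathcal H,\qquad x^{k+1}:=V^{[\lambda_k]}(x^k),\qquad k=0,1,2,\ldots.
\end{equation}

\begin{example}[Projection Methods]\rm
For $f=\frac12d(\cdot,A)^2$ and $g$ the indicator function of $B$, we have $V^{[\lambda]}=P_B(P_A)_\lambda$ and $Z=A\cap B$, so \eqref{eq:method} becomes \eqref{int:xk}. The simultaneous projection method corresponds to $f=\frac1{2m}\sum_{i=1}^md(\cdot,A_i)^2$ and $g=0$. The $CQ$ method for the split feasibility problem corresponds to $f=\frac12d(L(\cdot),Q)^2$ with $\|L\|\leq1$ and to an indicator function $g$.
\end{example}

We use three standard facts from \cite{BC17}. First, for all $x,y\in\mathcal H$,
\begin{equation}\label{eq:smooth}
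  f(x)\geq f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2.
\end{equation}
Second, $V$ is a product of two firmly nonexpansive operators and hence is $\frac23$-averaged. This can be written in either of the equivalent forms
\begin{align}
  \langle G(x)-G(y),x-y\rangle&\geq\tfrac34\|G(x)-G(y)\|^2,\label{eq:coco}\\
  2\langle G(x)-G(y),x-y\rangle&\leq3\big(\|x-y\|^2-\|V(x)-V(y)\|^2\big).\label{eq:coco2}
\end{align}
Third, every orbit $\{V^n(x)\}_{n=0}^\infty$ converges weakly to a point of $Z$, and the numbers
\begin{equation}
  \sigma_n(x):=\|V^n(x)-V^{n+1}(x)\|^2,\qquad n=0,1,2,\ldots,
\end{equation}
decrease to zero. The next lemma is a form of the refined descent inequality; compare with \cite{TV23}.

\begin{lemma}\label{lem:orbit}
Let $x\in\mathcal H$, $x_n:=V^n(x)$, $G_n:=G(x_n)$ and $\sigma_n:=\sigma_n(x)$. There are real numbers $l_n$ such that, for all $n\geq0$ and $z\in\mathcal H$,
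\begin{gather}
  F(z)\geq f(x_n)+\langle\nabla f(x_n),z-x_n\rangle+g(z)\geq l_n+\langle G_n,z-x_n\rangle,\label{orb:a}\\
  l_{n+1}\leq F(x_{n+1})\leq l_n-\tfrac12(\sigma_n+\sigma_{n+1}),\label{orb:b}\\
  F(x_{n+1})\leq l_{n+1}+\tfrac12(\sigma_n-\sigma_{n+1}).\label{orb:c}
\end{gather}
\end{lemma}

\begin{proof}
The vector $s_{n+1}:=G_n-\nabla f(x_n)$ belongs to $\partial g(x_{n+1})$. Hence \eqref{orb:a} holds with $l_n:=f(x_n)+g(x_{n+1})+\langle s_{n+1},G_n\rangle$. Put $\xi:=\nabla f(x_{n+1})+s_{n+1}$, so that $\xi-G_n=\nabla f(x_{n+1})-\nabla f(x_n)$. By convexity and \eqref{eq:smooth},
\begin{align*}
  0\leq F(x_{n+1})-l_n+\sigma_n&=f(x_{n+1})-f(x_n)+\langle\nabla f(x_n),G_n\rangle\\
  &\leq-\langle\xi-G_n,G_n\rangle-\tfrac12\|\xi-G_n\|^2=\tfrac12(\sigma_n-\|\xi\|^2).
\end{align*}
Similarly, since $s_{n+1}-s_{n+2}=\xi-G_{n+1}$,
\begin{align*}
  0\leq F(x_{n+1})-l_{n+1}&=g(x_{n+1})-g(x_{n+2})-\langle s_{n+2},G_{n+1}\rangle\\
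  &\leq\langle\xi-G_{n+1},G_{n+1}\rangle\leq\tfrac12(\|\xi\|^2-\sigma_{n+1}).
\end{align*}
In particular, $\sigma_{n+1}\leq\|\xi\|^2\leq\sigma_n$, and \eqref{orb:b} and \eqref{orb:c} follow.
\end{proof}

\subsection{Regular Sets and Operators}

We follow the terminology of \cite{CRZ25}. The operator $V$ is \emph{boundedly regular} if $d(y^k,Z)\to0$ for every bounded sequence with $G(y^k)\to0$. In that case all the orbits of $V$ converge in norm. The pair $\{A,B\}$ is \emph{boundedly regular} if $d(y^k,A\cap B)\to0$ for every bounded sequence with $d(y^k,A)+d(y^k,B)\to0$. In that case $P_BP_A$ is boundedly regular; see \cite{BB96,CRZ25}. The pair is \emph{$\kappa$-linearly regular}, where $\kappa\geq1$, if $d(x,A\cap B)\leq\kappa\max\{d(x,A),d(x,B)\}$ for all $x\in\mathcal H$. Applying this inequality to $P_A(x)$, we get
\begin{equation}\label{eq:MAP}
  d(P_BP_A(x),A\cap B)\leq\sqrt{1-\kappa^{-2}}\;d(x,A\cap B)\leq\Big(1-\frac1{2\kappa^2}\Big)d(x,A\cap B).
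\end{equation}

Our counterexamples are built for gradient descent. The following lemma converts them into feasibility problems.

\begin{lemma}\label{lem:embed}
Let $L\colon\mathcal H_0\to\mathcal H_1$ be linear with $\|L\|\leq1$, let $D\subseteq\mathcal H_1$ be closed and convex with $0\in D$, and let $f:=\frac12d(L(\cdot),D)^2$. Define the isometry $E(x):=(Lx,(\Id-L^*L)^{1/2}x)$ and the sets $A:=D\times\mathcal H_0$ and $B:=E(\mathcal H_0)$. Then
\begin{equation}
  P_B(P_A)_\lambda E=E(\Id-\lambda\nabla f)\qquad\text{for all }\lambda>0.
\end{equation}
If $f\geq\frac1{2K}\|\cdot\|^2$, where $K\geq1$, then $A\cap B=\{0\}$ and $\{A,B\}$ is $3\sqrt K$-linearly regular.
\end{lemma}

\begin{proof}
We have $P_B=EE^*$ and $E^*(\Id-P_A)E=L^*(\Id-P_D)L=\nabla f$. The last assumption means that $\|y\|\leq\sqrt Kd(y,A)$ for $y\in B$. For arbitrary $y$, it yields $\|y\|\leq d(y,B)+\sqrt K(d(y,A)+d(y,B))$.
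\end{proof}

\subsection{Random Relaxation Parameters}

Let $\lambda$ take values in $[1,\infty)$. For $y>0$, put
\begin{equation}
  M(y):=\E\min\{\lambda,y\}=\int_0^y\Prob(\lambda>u)\,du,\qquad \chi(y):=\frac{y\,\Prob(\lambda>y)}{M(y)}.
\end{equation}
The function $M$ is concave and nondecreasing, $M(y)=y$ for $y\leq1$, and $M(y)/y$ is nonincreasing. Moreover, $0\leq\chi\leq1$ and
\begin{equation}\label{eq:logM}
  \log\frac{M(u)}{M(y)}=\int_y^u\chi(t)\,\frac{dt}t,\qquad \mathcal E_s=\int_1^\infty\chi(y)^s\,\frac{dy}y.
\end{equation}
Thus $\mathcal E_s$ is nonincreasing in $s$ and $\mathcal E_1=\log\E\lambda$.

\begin{example}[General Cutters]\label{ex:cutter}\rm
Let $T$ be the multiplication by $e^{i\varphi}\cos\varphi$ on $\mathbb R^2=\mathbb C$, where $t:=\sin^2\varphi\in(0,\frac12]$. This operator is firmly nonexpansive, hence a cutter, and $\|T_\lambda(x)\|^2=(1+\lambda(\lambda-2)t)\|x\|^2$. If $\E\lambda(2-\lambda)<0$, then Fatou's lemma gives $\E\log(1+\lambda(\lambda-2)t)>0$ for small $t$. Consequently, the iterates $x^{k+1}=T_{\lambda_k}(x^k)$ with $x^0\neq0$ tend to infinity almost surely.
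\end{example}

\section{Main Result}\label{sec:main}

\subsection{Convergence}

We first compare one step of size $m\in\mathbb N$ with $m$ steps of size one. Put
\begin{equation}
  e_1(x):=0,\qquad e_m(x):=m\sqrt{\sigma_0(x)-\sigma_m(x)}\quad\text{for }m\geq2.
\end{equation}

\begin{lemma}\label{lem:long}
For all $x\in\mathcal H$, $z\in Z$ and $m\in\mathbb N$, we have
\begin{gather}
  \|V^{[m]}(x)-V^m(x)\|\leq e_m(x),\label{long:a}\\
  \|V^{[m]}(x)-z\|^2\leq\|x-z\|^2-m\big(F(V(x))-F_*\big)+e_m(x)^2.\label{long:b}
\end{gather}
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{lem:orbit}. The point $x^+:=V^{[m]}(x)$ minimizes the $\frac1m$-strongly convex function
\[
  Q(y):=f(x)+\langle\nabla f(x),y-x\rangle+g(y)+\tfrac1{2m}\|y-x\|^2.
\]
By \eqref{orb:a}, $l_0-\frac m2\sigma_0\leq Q(y)\leq F(y)+\frac1{2m}\|y-x\|^2$. Hence, for every $y\in\mathcal H$,
\begin{equation}\label{long:c}
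  \|x^+-y\|^2\leq\|x-y\|^2+2m(F(y)-l_0)+m^2\sigma_0.
\end{equation}
By \eqref{orb:b},
\begin{equation}\label{long:d}
  F_*\leq F(x_m)\leq l_0-\frac12\sum_{j=0}^{m-1}\sigma_j-\frac m2\sigma_m\leq l_0-m\sigma_m.
\end{equation}
Let $m\geq2$. Since $\|x-x_m\|^2\leq m\sum_{j<m}\sigma_j$, inequality \eqref{long:c} with $y=x_m$ gives \eqref{long:a}. With $y=z$ it gives \eqref{long:b}, because $m^2\sigma_0\leq e_m(x)^2+m(l_0-F_*)$ by \eqref{long:d}, and $l_0\geq F(x_1)$. For $m=1$, \eqref{long:a} is trivial, and \eqref{long:b} follows from \eqref{long:c} and $F(x_1)\leq l_0-\frac12\sigma_0$.
\end{proof}

\bigskip
The error $e_m(x)$ depends on how much the orbit of $x$ slows down, and not on how fast it moves. We record this information as follows.

\begin{definition}\rm
The \emph{profile} of $x\in\mathcal H$ is the function
\begin{equation}
  N_x(v):=\#\{n\geq0\colon\sigma_n(x)>v\},\qquad v>0.
\end{equation}
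\end{definition}

We have $\sigma_n(x)\leq v$ if and only if $n\geq N_x(v)$. Therefore
\begin{equation}\label{eq:shift}
  N_{V(x)}=(N_x-1)_+\quad\text{and}\quad e_m(x)^2=m^2\,|\{v\colon1\leq N_x(v)\leq m\}|\quad\text{for }m\geq2.
\end{equation}
Below, $\|\cdot\|_2$ denotes the norm of $L^2((0,\infty),dv)$.

\begin{lemma}\label{lem:profile}
For all $x,x'\in\mathcal H$ and all integers $m\geq2$, we have
\begin{equation}\label{profile:eq}
  \big\|\big(N_{x'}-(N_x-m+2)_+\big)_+\big\|_2\leq4\,\|x'-V^m(x)\|.
\end{equation}
In particular, $\|N_{x'}\|_2\leq4\,d(x',Z)$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:orbit} to $x$ and to $x'$, marking the quantities related to $x'$ with primes. Put $w_j:=x'_j-x_{m+j}$. Fix $p>j\geq0$ and let $n:=m+j$. By \eqref{orb:b} and \eqref{orb:a},
\begin{align*}
  l'_j-\frac12\sum_{i=j}^{p-1}(\sigma'_i+\sigma'_{i+1})\geq F(x'_p)
  &\geq l_n+\langle G_n,w_j\rangle-\sum_{i=j}^{p-1}\langle G_n,G'_i\rangle\\
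  &\geq l_n+\langle G_n,w_j\rangle-\frac12\sum_{i=j}^{p-1}(\sigma_n+\sigma'_i).
\end{align*}
On the other hand, by \eqref{orb:a} and \eqref{orb:c},
\[
  l'_j-\langle G'_j,w_j\rangle\leq F(x_n)\leq l_n+\tfrac12(\sigma_{n-1}-\sigma_n).
\]
These two estimates give
\[
  \sum_{i=j+1}^p(\sigma'_i-\sigma_n)\leq\sigma_{n-1}-\sigma_n+2\langle G'_j-G_n,w_j\rangle.
\]
The sum has at least one term and $\sigma_{n-1}\geq\sigma_n$. Hence $\sum_{i=j+1}^p(\sigma'_i-\sigma_{n-1})\leq2\langle G'_j-G_n,w_j\rangle$. As $p$ is arbitrary and $\sigma'_i$ is nonincreasing, \eqref{eq:coco2} now yields
\begin{equation}\label{profile:j}
  \sum_{i>j}(\sigma'_i-\sigma_{m+j-1})_+\leq3\big(\|w_j\|^2-\|w_{j+1}\|^2\big).
\end{equation}

Put $R:=(N_x-m+1)_+$ and $D:=(N_{x'}-R)_+$. For $0\leq j<i$, the condition $\sigma_{m+j-1}\leq v<\sigma'_i$ is equivalent to $R(v)\leq j<i<N_{x'}(v)$. For a fixed $v$, there are $\frac12D(v)(D(v)-1)$ such pairs $(j,i)$. Summing \eqref{profile:j} over $j$, we obtain
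\begin{equation}\label{profile:D}
  \int_0^\infty D(D-1)\,dv\leq6\|w_0\|^2.
\end{equation}
Next, we apply \eqref{eq:coco} to $x'$ and $x_{m-1}$, the difference of which is $w_0-G_{m-1}$. With $u:=G'_0-G_{m-1}$, this gives
\begin{equation}\label{profile:top}
  \sigma'_0-\sigma_{m-1}=2\langle u,G_{m-1}\rangle+\|u\|^2\leq2\langle u,w_0\rangle-\tfrac12\|u\|^2\leq2\|w_0\|^2.
\end{equation}

Let $\delta$ be the function on the left-hand side of \eqref{profile:eq}. Where $R\geq1$, we have $\delta=(D-1)_+$, so $\delta^2\leq D(D-1)$. Where $R=0$, we have $\delta\leq D$, so $\delta^2\leq2D(D-1)$ unless $D=1$. The set on which $R=0$ and $D=1$ is contained in $[\sigma_{m-1},\sigma'_0)$. Thus \eqref{profile:D} and \eqref{profile:top} give $\|\delta\|_2^2\leq14\|w_0\|^2$. For the last assertion, take $x:=P_Z(x')$.
\end{proof}

\bigskip
A step of size $m$ therefore lowers the profile by about $m$ and then raises it by a function of norm at most $4e_m(x)$. The next lemma shows that the first effect outweighs the second one.

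\begin{lemma}\label{lem:lyap}
For each $s\in[1,2)$, there are $\varepsilon_s>0$ and $q\in(\frac34,1)$, depending only on $s$, with the following property. If $\lambda$ takes values in $\mathbb N$ and $\mathcal E_s\leq\varepsilon_s$, then there is a function $W\colon\mathcal H\to[0,\infty)$ such that
\begin{equation}\label{lyap:eq}
  \E\,W\big(V^{[\lambda]}(x)\big)+\E\,e_\lambda(x)^q\leq W(x)\leq d(x,Z)^q\qquad\text{for all }x\in\mathcal H.
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathcal E_s$ is nonincreasing in $s$, we may assume that $s>\frac85$. We may also assume that $\lambda\not\equiv1$, for otherwise $W=0$ will do. Put
\[
  q:=2-\frac2s,\quad a:=\frac{1-q}2,\quad b:=2q-\frac32,\quad\theta:=\frac{b^2}{2304},\quad\varepsilon_s:=\Big(\frac{a\theta}{16}\Big)^s.
\]
Then $0<a<\frac18$, $0<b<\frac12$ and $\frac1s+\frac q2=1$.

\medskip
\emph{Step 1: the weight.} Define
\[
  \gamma(y):=\int_1^\infty\min\Big\{\frac yu,\frac uy\Big\}^a\chi(u)\,\frac{du}u>0,\qquad y>0.
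\]
The function $y^a\gamma(y)$ is nondecreasing. By Young's convolution inequality, the norm of $\gamma$ in $L^s(dy/y)$ satisfies $\|\gamma\|\leq\frac2a\mathcal E_s^{1/s}\leq\frac\theta8$. By \eqref{eq:logM} and H\"older's inequality, $\log(M(u)/M(y))\leq a(\log(u/y))^{1-1/s}$ for $u\geq y\geq1$. Hence
\begin{equation}\label{lyap:M}
  M(u)\leq e^a(u/y)^aM(y)\quad\text{for }u\geq y\geq1,\qquad\Prob(\lambda\geq2)=M(2)-1\leq\tfrac14.
\end{equation}
We claim that
\begin{equation}\label{lyap:p}
  p(y):=\E\big[(\lambda/y)^q;\ \lambda\geq\max\{y,2\}\big]\leq6\gamma(y)\frac{M(y)}y\qquad\text{for }y\geq\tfrac12.
\end{equation}
Indeed, let $y_*:=\max\{y/2,1\}$. Since $\lambda^q\leq2\int_{\lambda/2}^\lambda u^{q-1}du$, we have
\[
  p(y)\leq2\int_{y_*}^\infty\Big(\frac uy\Big)^q\Prob(\lambda>u)\,\frac{du}u=\frac2y\int_{y_*}^\infty\Big(\frac yu\Big)^{2a}\chi(u)M(u)\,\frac{du}u.
\]
For $u\geq y_*$, \eqref{lyap:M} and $M(y_*)\leq2M(y)$ give $M(u)\leq2(2e)^a(u/y)^aM(y)$. Moreover, $(y/u)^a\leq4^a\min\{y/u,u/y\}^a$. As $4(8e)^a<6$, the claim follows.

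\medskip
\emph{Step 2: the functional.} Let $k(y,t):=\min\{t^3/y,\,y^3/t\}$ for $y,t>0$, and let $k(y,0):=0$. Note that $k(y,t)\leq t^2$. For a nonnegative $N\in L^2(0,\infty)$, put
\[
  S_N(y):=\int_0^\infty k(y,N(v))\,dv,\qquad\Psi(N):=\int_0^\infty\gamma(y)S_N(y)^{q/2}\,\frac{dy}y.
\]
For each $t>0$,
\[
  \int_0^\infty\Big(\partial_t\sqrt{k(y,t)}\Big)^2\frac{dy}y=\int_0^t\frac{y^3}{4t^3}\,\frac{dy}y+\int_t^\infty\frac{9t}{4y}\,\frac{dy}y=\frac73.
\]
Thus $t\mapsto\sqrt{k(\cdot,t)}$ is $\sqrt{7/3}$-Lipschitz as a mapping into $L^2(dy/y)$. By the triangle inequality in $L^2(dv)$,
\[
  \int_0^\infty\big(\sqrt{S_N}-\sqrt{S_{N'}}\big)^2\,\frac{dy}y\leq\frac73\|N-N'\|_2^2.
\]
Using $|\alpha^q-\beta^q|\leq|\alpha-\beta|^q$ and H\"older's inequality, we arrive at
\begin{equation}\label{lyap:holder}
  |\Psi(N)-\Psi(N')|\leq2\|\gamma\|\,\|N-N'\|_2^q\leq\tfrac\theta4\|N-N'\|_2^q.
\end{equation}
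In particular, $\Psi$ is finite. We define $W(x):=\Psi(N_x)/\theta$. By Lemma \ref{lem:profile}, $W(x)\leq d(x,Z)^q$.

\medskip
\emph{Step 3: the decrease under a shift.} For $x\in Z$ there is nothing more to prove. Fix $x\notin Z$ and write $N:=N_x$ and $S:=S_N$, so that $S>0$. Put
\[
  w(y):=\gamma(y)S(y)^{q/2-1},\qquad\Phi(t):=\int_0^\infty w(y)k(y,t)\,\frac{dy}y.
\]
Then $\int\Phi(N)\,dv=\Psi(N)<\infty$. Since $S(y)/y^3$ is nonincreasing and $3-\frac32q+a=2-b$, the function $w(y)y^{2-b}$ is nondecreasing. The identity $\Phi(t)=t^2\int_0^\infty w(tu)k(u,1)\,du/u$ then shows that $\Phi(t)/t^b$ is nondecreasing. Hence, for $t>0$ and $h\geq0$,
\begin{equation}\label{lyap:Phi}
  \Phi((t-h)_+)\leq\Phi(t)\Big(1-\frac{\min\{h,t\}}t\Big)^b\leq\Phi(t)-b\,\Phi(t)\frac{\min\{h,t\}}t.
\end{equation}
Let $0\leq N'\leq(N-h)_+$. By concavity, $S_{N'}^{q/2}\leq S^{q/2}+\frac q2S^{q/2-1}(S_{N'}-S)$. Integrating this inequality and using the monotonicity of $\Phi$ and \eqref{lyap:Phi}, we get
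\begin{equation}\label{lyap:dec}
  \Psi(N)-\Psi(N')\geq\frac q2\int_0^\infty\big(\Phi(N)-\Phi(N')\big)dv\geq\frac{qb}2\int_{\{N\geq1\}}\Phi(N)\frac{\min\{h,N\}}N\,dv.
\end{equation}

Put $h(1):=1$ and $h(m):=m-2$ for $m\geq2$. By \eqref{eq:shift}, \eqref{long:a} and Lemma \ref{lem:profile}, the profile of $V^{[m]}(x)$ lies within distance $4e_m(x)$ of
\[
  N':=\min\{N_{V^{[m]}(x)},\,(N-h(m))_+\}.
\]
Furthermore, $m\leq3h(m)$ for $m\neq2$ and $\Prob(\lambda=2)\leq\frac14$. Hence $\E\min\{h(\lambda),t\}\geq\frac13(M(t)-\frac12)\geq\frac16M(t)$ for $t\geq1$. Now \eqref{lyap:holder} and \eqref{lyap:dec} yield
\begin{equation}\label{lyap:drift}
  \E\,\Psi\big(N_{V^{[\lambda]}(x)}\big)\leq\Psi(N)-\frac b{16}\,\mathcal D+\theta\,\E\,e_\lambda(x)^q,
  \qquad \mathcal D:=\int_{\{N\geq1\}}\Phi(N)\frac{M(N)}N\,dv.
\end{equation}

\medskip
\emph{Step 4: the size of the error.} Let $\mu_j:=|\{v\colon2^j\leq N(v)<2^{j+1}\}|$ for $j\geq0$. If $y\in[2^{j-1},2^j]$, then $\mu_j\leq4S(y)/y^2$. By \eqref{eq:shift}, for $m\geq2$,
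\[
  e_m(x)^q\leq m^q\sum_{2^j\leq m}\mu_j^{q/2}\leq3\int_{1/2}^m\Big(\frac my\Big)^qS(y)^{q/2}\,\frac{dy}y.
\]
Taking expectations and using \eqref{lyap:p} and $\gamma S^{q/2}=wS$, we obtain
\begin{equation}\label{lyap:err}
  \E\,e_\lambda(x)^q\leq18\int_{\{N\geq1\}}\left(\int_0^\infty w(y)\frac{M(y)}yk(y,N(v))\,\frac{dy}y\right)dv.
\end{equation}
We split the inner integral at $t:=N(v)$. The part over $[t,\infty)$ is at most $\Phi(t)M(t)/t$. As $M(y)$ and $w(y)y^{2-b}$ are nondecreasing, the part over $(0,t)$ is at most
\[
  \frac{M(t)}t\int_0^tw(y)y\,dy\leq\frac{M(t)}t\cdot\frac{w(t)t^2}b.
\]
For the same reason, $\Phi(t)\geq t^3\int_t^\infty w(y)y^{-2}dy\geq\frac13w(t)t^2$. Therefore \eqref{lyap:err} gives
\[
  \E\,e_\lambda(x)^q\leq18\Big(1+\frac3b\Big)\mathcal D\leq\frac{72}b\,\mathcal D<\infty.
\]
Thus $\frac b{16}\mathcal D\geq2\theta\,\E\,e_\lambda(x)^q$, and \eqref{lyap:eq} follows from \eqref{lyap:drift}.
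\end{proof}

\bigskip
We can now give the positive part of the answer to (Q1).

\begin{theorem}[Convergence]\label{thm:main}
Let $s\in[1,2)$, and let $\varepsilon_s$ and $q$ be as in Lemma \ref{lem:lyap}. Assume that $\lambda$ takes values in $\mathbb N$ and that $\mathcal E_s\leq\varepsilon_s$. Let $\{x^k\}_{k=0}^\infty$ be generated by \eqref{eq:method}.
\begin{enumerate}
\item[$\mathrm{(i)}$] Almost surely, $x^k$ converges weakly to a point $x^*\in Z$ and
\begin{equation}\label{main:sub}
  \min_{j<k}F(V(x^j))-F_*=O\Big(\frac1{k\,M(\sqrt k)}\Big).
\end{equation}
\item[$\mathrm{(ii)}$] If $V$ is boundedly regular, then $x^k\to x^*$ in norm almost surely.
\item[$\mathrm{(iii)}$] If $d(V(x),Z)\leq(1-\frac1K)d(x,Z)$ for all $x\in\mathcal H$, where $K\geq1$, then
\begin{equation}\label{main:lin}
  \E\|x^k-x^*\|^q\leq6\Big(1-\frac{M(K)}{4K}\Big)^kd(x^0,Z)^q,\qquad k=0,1,2,\ldots.
\end{equation}
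Moreover, $\limsup_k\frac1k\log\|x^k-x^*\|\leq-\frac{M(K)}{4K}$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $x^k$ takes countably many values and is independent of $\lambda_k$. Put $\eta_k:=e_{\lambda_k}(x^k)$. Summing \eqref{lyap:eq} along the iteration, we get
\begin{equation}\label{main:sum}
  \E\sum_{k\geq n}\eta_k^q\leq\E\,W(x^n)\leq\min\{\E\,d(x^n,Z)^q,\ d(x^0,Z)^q\}.
\end{equation}
Since $q<1$, it follows that $r_n:=\sum_{k\geq n}\eta_k\to0$ almost surely. By \eqref{long:a} and the nonexpansivity of $V$,
\begin{equation}\label{main:track}
  \|x^k-V^{\lambda_n+\cdots+\lambda_{k-1}}(x^n)\|\leq r_n\qquad\text{for }k\geq n.
\end{equation}

\medskip
(i) We use the standard argument for inexact orbits; compare with \cite{BRZ06}. Let $z_n\in Z$ be the weak limit of $V^j(x^n)$ as $j\to\infty$. By \eqref{main:track}, $\|z_n-z_{n'}\|\leq r_n+r_{n'}$, so $z_n$ converges in norm to some $x^*\in Z$. Using \eqref{main:track} again, we see that $x^k\rightharpoonup x^*$.

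By \eqref{long:b}, $\sum_k\lambda_k(F(V(x^k))-F_*)\leq d(x^0,Z)^2+\sum_k\eta_k^2<\infty$. Chernoff's inequality, applied to $\min\{\lambda_j,\sqrt k\}$, shows that $\sum_{j<k}\lambda_j\geq\frac12kM(\sqrt k)$ with probability at least $1-e^{-\sqrt k/8}$. The Borel--Cantelli lemma now gives \eqref{main:sub}.

\medskip
(ii) In this case $V^j(x^n)\to z_n$ in norm. Hence $\limsup_k\|x^k-x^*\|\leq r_n+\|z_n-x^*\|$ for every $n$.

\medskip
(iii) Put $r:=M(K)/K$. As $1-e^{-q}>\frac12$, we have $e^{-qt}\leq1-\frac12\min\{t,1\}$ for $t\geq0$. Therefore $\E(1-\frac1K)^{q\lambda}\leq1-\frac r2$ and, by \eqref{long:a},
\[
  \E\,d(V^{[\lambda]}(x),Z)^q\leq\Big(1-\frac r2\Big)d(x,Z)^q+\E\,e_\lambda(x)^q.
\]
Let $\widetilde W:=W+d(\cdot,Z)^q$, so that $\widetilde W\leq2d(\cdot,Z)^q$. Adding \eqref{lyap:eq}, we get $\E\,\widetilde W(V^{[\lambda]}(x))\leq(1-\frac r4)\widetilde W(x)$. Thus $\E\,d(x^n,Z)^q\leq2(1-\frac r4)^nd(x^0,Z)^q$. Finally, \eqref{main:track} gives $\|x^*-P_Z(x^n)\|\leq d(x^n,Z)+r_n$, so that
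\[
  \|x^n-x^*\|^q\leq2\,d(x^n,Z)^q+\sum_{k\geq n}\eta_k^q.
\]
Together with \eqref{main:sum}, this proves \eqref{main:lin}. The almost sure rate follows from Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

\subsection{Divergence}

The next theorem shows that the exponent $2$ is critical.

\begin{theorem}[Divergence]\label{thm:div}
Assume that $\lambda$ takes values in $[1,\infty)$ and that $\mathcal E_2=\infty$. Then there are two closed subspaces $A$ and $B$ of $\ell^2$ and a point $x^0$ for which the sequence \eqref{int:xk} is almost surely unbounded.
\end{theorem}

\begin{proof}
By the converse of the Cauchy--Schwarz inequality, there is a nonnegative $\varphi\in L^2((0,\infty),dy/y)$ with $\int_1^\infty\chi\varphi\,dy/y=\infty$. We may assume that $\varphi(y)\geq\min\{y,1/y\}$. Then $U(y):=\int_0^y\varphi$ is an increasing bijection of $(0,\infty)$. Let $R:=U^{-1}$. The function $U(y)/y=\int_0^1\varphi(ty)\,dt$ belongs to $L^2(dy/y)$, so
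\[
  \int_0^\infty\frac{u\,du}{R(u)^2}=\int_0^\infty\frac{U(y)}y\,\varphi(y)\,\frac{dy}y<\infty.
\]
As $R$ is increasing, the numbers $a_j:=2^j/R(2^j)$, $j\geq0$, are square summable. The function $\psi(u):=\Prob(\lambda>R(u))/M(R(u))$ is nonincreasing, and the same substitution gives $\int_1^\infty\psi(u)\,du=\infty$.

Let $\tau_k:=1+\lambda_0+\cdots+\lambda_{k-1}$. We claim that, almost surely, $\lambda_k>R(\tau_k)$ for infinitely many $k$. Let $p_k$ be the conditional probability of this inequality given $\lambda_0,\ldots,\lambda_{k-1}$. It is also the conditional expectation of $X_k:=\psi(\tau_k)\min\{\lambda_k,R(\tau_k)\}\in[0,1]$. On the event that the claim fails, the conditional Borel--Cantelli lemma gives $\sum_kp_k<\infty$, and hence $\sum_kX_k<\infty$, almost surely. But on this event $X_k=\psi(\tau_k)\lambda_k\geq\int_{\tau_k}^{\tau_{k+1}}\psi$ for all large $k$, so $\sum_kX_k=\infty$. This proves the claim.

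Choose positive numbers $\omega_j\to\infty$ such that $x^0:=(\omega_ja_j)_{j\geq0}\in\ell^2$. Apply gradient descent with the steps $\lambda_k$ to $f(x):=\frac12\sum_j2^{-j-2}x_j^2$. If $2^j\leq\tau_k<2^{j+1}$, then $x^k_j\geq(1-2^{-j-2}\tau_k)x^0_j\geq\frac12\omega_ja_j$. If, in addition, $\lambda_k>R(\tau_k)\geq2^j/a_j$, then
\[
  |x_j^{k+1}|\geq\Big(\frac1{4a_j}-1\Big)_+\frac{\omega_ja_j}2\geq\frac{\omega_j}8(1-4a_j).
\]
The right-hand side tends to infinity with $j$. It remains to apply Lemma \ref{lem:embed} with $D=\{0\}$.
\end{proof}

\bigskip
For projections we obtain a criterion which involves only the tail of $\lambda$. For $\epsilon\in(0,1]$, the \emph{$\epsilon$-dilution} of $\lambda$ is the random variable which equals $\lambda$ with probability $\epsilon$ and equals $1$ otherwise, the choice being independent of $\lambda$.

\begin{corollary}[Convergence for Projections]\label{cor:proj}
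Let $\lambda$ take values in $\mathbb N$, and run \eqref{int:xk} with independent copies of its $\epsilon$-dilution.
\begin{enumerate}
\item[$\mathrm{(i)}$] Assume that $\mathcal E_s<\infty$ for some $s\in[1,2)$; this holds, in particular, if $\E\lambda<\infty$. Then there is $\epsilon_0>0$ such that for all $\epsilon\leq\epsilon_0$ and all $A$, $B$ and $x^0$, the iterates almost surely converge weakly to a point of $A\cap B$. The convergence is in norm if $\{A,B\}$ is boundedly regular, and it is linear if $\{A,B\}$ is linearly regular.
\item[$\mathrm{(ii)}$] If $\mathcal E_2=\infty$, then for every $\epsilon$ the iterates are almost surely unbounded for some $A$, $B$ and $x^0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $y\geq1$, dilution multiplies $\chi(y)$ by $\epsilon M(y)/(1-\epsilon+\epsilon M(y))$. This factor lies in $[\epsilon,1]$ and tends to zero with $\epsilon$. Part (i) follows from dominated convergence, Theorem \ref{thm:main} and \eqref{eq:MAP}. Part (ii) follows from Theorem \ref{thm:div}.
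\end{proof}

\section{An Application to Acceleration}\label{sec:appl}

The rates in Theorem \ref{thm:main} improve upon those for $\lambda\equiv1$ by factors of order $M(\sqrt k)$ and $M(K)$. These factors can be unbounded.

\begin{example}[Admissible Laws with an Infinite Mean]\label{ex:law}\rm
Let $0<\alpha<\frac12$ and $\phi(y):=\exp((1+\log y)^\alpha-1)$ for $y\geq1$. The derivative $\phi'$ decreases from $\alpha$ to $0$. Hence $\Prob(\lambda>n):=\phi(n+1)-\phi(n)$, $n\in\mathbb N$, defines a law on $\mathbb N$ with $M(n)=\phi(n)$. For $y\in[n,n+1)$, we have $\chi(y)\leq2\alpha(1+\log n)^{\alpha-1}$. Thus $\mathcal E_s<\infty$ for $\frac1{1-\alpha}<s<2$. For a sufficiently small $\epsilon>0$, the $\epsilon$-dilution satisfies the assumptions of Theorem \ref{thm:main}, and its truncated mean is at least
\begin{equation}
  \frac\epsilon e\exp\big((\log y)^\alpha\big)\qquad\text{for all }y\geq1.
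\end{equation}
This law does not depend on the problem or on its condition number.
\end{example}

We now show that no law can do essentially better, even if it is tuned to the condition number. For a bounded law such as the arcsine one, Theorem \ref{thm:div} says nothing. In view of \cite{AP24}, the example has to be nonseparable.

\begin{theorem}[Limit of Acceleration]\label{thm:limit}
There is an absolute constant $C$ with the following property. Let $\lambda$ take values in $[1,\infty)$, let $K\geq16$ and put
\begin{equation}
  \Gamma(K):=\exp\big(C\sqrt{\log K}\,\log\log K\big).
\end{equation}
Then there are a $\frac1K$-strongly convex function $f$ of the form considered in Lemma \ref{lem:embed}, with minimizer $0$, and a point $x^0$ such that the iterates $x^{k+1}=x^k-\lambda_k\nabla f(x^k)$ satisfy
\begin{equation}\label{limit:eq}
  \liminf_{k\to\infty}\frac1k\log\|x^k\|\geq-\frac{\Gamma(K)}K\qquad\text{almost surely}.
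\end{equation}
If $M(K)>\Gamma(K)$, then $f$ and $x^0$ can be chosen so that $\|x^k\|$ almost surely tends to infinity at an exponential rate.
\end{theorem}

\begin{proof}
Choose integers $J\geq1$ and $h$ with $2^{J+3}\leq K<2^{J+4}$ and $4\sqrt{J+1}\leq2^h<8\sqrt{J+1}$. Put
\[
  \varepsilon:=2^{-J-3}\in[1/K,2/K),\qquad\rho:=2^{h+14},\qquad M_0:=\rho(4J+40)^\rho.
\]
We fix $C$ so that $\Gamma(K)\geq512M_0$ for all $K\geq16$. Since $M(2^J)\geq M(K)/16$, the inequality $M(K)>\Gamma(K)$ implies that $M(2^J)>M_0$.

Assume first that $M(2^J)\leq M_0$. The integral $\int_1^2(-\log|1-ut|)_+\,dt$ is at most $3u$ for $0<u\leq\frac14$ and at most $2/u$ for all $u>0$. Hence it is at most $32\min\{u,1\}$. Taking $u=\lambda\varepsilon$ and averaging, we find $t\in[1,2]$ such that
\[
  \E(-\log|1-\lambda\varepsilon t|)_+\leq32\,\varepsilon M(1/\varepsilon)\leq256\,\varepsilon M_0\leq\Gamma(K)/K.
\]
By the strong law of large numbers, \eqref{limit:eq} holds for $f(x):=\frac12\varepsilon tx^2$ on $\mathbb R$ and $x^0:=1$.

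From now on, assume that $M(2^J)>M_0$. We construct an example with exponential divergence. The idea is that a step which is much longer than the sum of the preceding ones overshoots, as in \cite{KS24}, and that the overshoot can be passed on to a new coordinate. We do not know when such a step will occur, so we prepare for each of $J+1$ time scales. This costs only a factor of $\sqrt{J+1}$ in the norm.

\medskip
\emph{Step 1: the stages.} We cut the sequence $\{\lambda_k\}$ into stages. Each stage starts with a clock value $\tau=1$. A step with parameter $\lambda$ is \emph{decisive} if $\lambda>\rho\tau$ or $\tau+\lambda>2^J$. A step which is not decisive replaces $\tau$ by $\tau+\lambda$. The stage consists of all the steps up to the first decisive one, and of one more step. It is \emph{good} if $\lambda>\rho\tau$ at the decisive step, and \emph{bad} otherwise. The stages are independent and identically distributed, and each one has at most $2^J+1$ steps.

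Let $\phi(\tau):=M(\rho\tau)^{1/\rho}$ and $p:=\Prob(\lambda>\rho\tau)$. By the concavity of $M$, we have $M(\rho\tau+\rho\lambda)\leq M(\rho\tau)+\rho\lambda p$. Hence
\[
  \E[\phi(\tau+\lambda);\ \lambda\leq\rho\tau]\leq\phi(\tau)\,\E\Big[1+\frac{\lambda p}{M(\rho\tau)};\ \lambda\leq\rho\tau\Big]\leq\phi(\tau).
\]
Thus the value of $\phi$ at the clock, set to zero once $\lambda>\rho\tau$ occurs, is a supermartingale. Stopping it after the decisive step, we obtain
\begin{equation}\label{limit:bad}
  \Prob(\text{a stage is bad})\leq\frac{\phi(1)}{\phi(2^J)}\leq\Big(\frac\rho{M(2^J)}\Big)^{1/\rho}<\frac1{4J+40}.
\end{equation}

\medskip
\emph{Step 2: the blocks.} A \emph{plan} is a finite sequence $\pi=((y_i,d_i,m_i))_{i=1}^n$ with $y_i\in\{1,2,4,\ldots,2^J\}$, $d_i\in\mathbb Z$ and $m_i\in\mathbb N$. Put $\ell_0:=0$, $\ell_i:=d_1+\cdots+d_i$ and
\[
  \theta_{2i-1}:=\frac1{4y_i},\quad b_{2i-1}:=0,\quad\theta_{2i}:=\frac14,\quad b_{2i}:=\frac{m_i2^{\ell_i}}4,\qquad\theta_0:=b_0:=0.
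\]
Let $a_0,\ldots,a_{2n}$ be unit vectors in $\mathbb R^{2n+1}$ such that $\langle a_j,a_{j+1}\rangle=-\frac14$ and all the other pairs are orthogonal. They exist because this Gram matrix has its spectrum in $[\frac12,\frac32]$. The \emph{block} of $\pi$ is gradient descent, started at $-a_0/16$, for
\[
  f_\pi(x):=\frac\varepsilon2\|x\|^2+\frac12\sum_{j=1}^{2n}\theta_j\big(\langle a_j,x\rangle-b_j\big)_+^2.
\]
Write $x=-\sum_jz_ja_j$, with $z_{-1}:=z_{2n+1}:=0$. Then $\|x\|\geq|z_j|/2$ for every $j$, and one step reads
\begin{equation}\label{limit:z}
  z_j^+=(1-\lambda\varepsilon)z_j+\lambda\theta_j\Big(\frac{z_{j-1}+z_{j+1}}4-z_j-b_j\Big)_+.
\end{equation}

\medskip
\emph{Step 3: the plan which fits the parameters.} Fix a realization of $\{\lambda_k\}$. We choose triples $(y_n,d_n,m_n)$ inductively so that the following holds. In every block whose plan begins with the first $n$ triples, the coefficients $z_j$ during the first $n$ stages do not depend on the rest of the plan, and at the end of stage $n$,
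\begin{equation}\label{limit:ind}
  z_{2n}\geq2^{\ell_n-4}\qquad\text{and}\qquad z_j=0\ \text{ for }j>2n.
\end{equation}
This is true for $n=0$. Consider stage $n\geq1$. Let $\bar\lambda$ be the parameter of its decisive step and let $\tau\leq2^J$ be the clock value before this step. Choose $y_n$ with $\tau\leq y_n<2\tau$, and abbreviate $\theta:=\theta_{2n-1}\geq2\varepsilon$, $z:=z_{2n-1}$ and $u:=z_{2n-2}/4$. For the moment, we run \eqref{limit:z} through the decisive step while keeping $z_j=0$ for $j\geq2n$.

At the beginning of the stage, $z=0$ and $u\geq2^{\ell_{n-1}-6}$. The parameters preceding the decisive step add up to $\tau-1<y_n\leq1/(8\varepsilon)$. At each of these steps, $u^+\geq(1-\lambda\varepsilon)u$ and $0\leq z^+\leq(1-\lambda\varepsilon)z+\lambda\theta u$, so $z/u$ grows by at most $2\lambda\theta$. Therefore, before each step up to and including the decisive one, we have $u\geq2^{\ell_{n-1}-7}$ and $0\leq z\leq u/2$. At each of these steps,
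\[
  z^+-z=\lambda\big(\theta(u-z)-\varepsilon z\big)\geq\tfrac14\lambda\theta u>0.
\]
Now let $z$ and $u$ denote the values just before the decisive step, and let $\Delta:=z^+-z$. Then $\Delta\geq\bar\lambda u/(32\tau)$. We define $\ell_n$, and hence $d_n$, and $m_n$ by
\[
  2^{\ell_n+1}\leq\Delta<2^{\ell_n+2},\qquad m_n:=\lfloor2^{-\ell_n}z\rfloor+1.
\]
It follows that
\begin{equation}\label{limit:dm}
  d_n\geq\log_2(\bar\lambda/\tau)-14,\qquad m_n\leq1+64\,\tau/\bar\lambda.
\end{equation}
Moreover, $z<m_n2^{\ell_n}\leq z^+-2^{\ell_n}$. The first inequality and the monotonicity of $z$ show that $z_{2n-1}/4<b_{2n}$ until the decisive step is made. Hence the coefficients $z_j$, $j\geq2n$, do remain zero under \eqref{limit:z} through this step, which justifies our calculation. The second inequality gives $z_{2n-1}/4-b_{2n}\geq2^{\ell_n-2}$ after the decisive step. Since $\lambda\geq1$, the last step of the stage produces \eqref{limit:ind}.

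We record a consequence. In the block of the plan $\pi_n$ which consists of the first $n$ triples, each iterate between the decisive steps of stages $n$ and $n+1$ has a coefficient of size at least $2^{\ell_n-5}$. Indeed, this is $z_{2n-1}$ for the first of these iterates, and $z_{2n}$ for the others.

\medskip
\emph{Step 4: the direct sum of all the blocks.} For a plan $\pi$ of length $n$, put
\[
  c_\pi:=\prod_{i=1}^n\frac{2^{-|d_i-h|}}{2m_i\sqrt{J+1}}.
\]
The sum of the squares of one factor over all triples is at most $\frac14\cdot\frac53\cdot2<1$. Hence $\sum_\pi c_\pi^2<\infty$. On the Hilbert direct sum of the spaces of all the blocks, define
\[
  f(x):=\sum_\pi c_\pi^2f_\pi(x_\pi/c_\pi),\qquad x^0_\pi:=-c_\pi a_0/16.
\]
Neither $f$ nor $x^0$ depends on the realization. We have $f(x)=\frac\varepsilon2\|x\|^2+\frac12\|(\Lambda x-\beta)_+\|^2$, where $\Lambda$ is a linear mapping into $\ell^2$ with $\|\Lambda\|^2\leq\frac38$ and $\beta$ is a nonnegative sequence. Thus $f$ is $\varepsilon$-strongly convex and has the form required in Lemma \ref{lem:embed}, with $Lx:=(\Lambda x,\sqrt\varepsilon x)$ and $D:=\{u\in\ell^2\colon u\leq\beta\}\times\{0\}$. The component $x^k_\pi$ is $c_\pi$ times the $k$-th iterate of the block of $\pi$. By Step 3, between the decisive steps of stages $n$ and $n+1$,
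\[
  \|x^k\|\geq c_{\pi_n}2^{\ell_n-6}=2^{-6}\,\xi_1\cdots\xi_n,\qquad\text{where }\xi_i:=\frac{2^{\min\{h,\,2d_i-h\}}}{2m_i\sqrt{J+1}}.
\]
If stage $i$ is good, then \eqref{limit:dm} gives $d_i\geq h$ and $m_i=1$, so $\xi_i\geq2$. If it is bad, then $\bar\lambda/\tau\geq2^{-J}$, so $d_i\geq-J-14$ and $m_i\leq2^{J+7}$. Since $2^h\sqrt{J+1}\leq2^{J+3}$, this gives $\xi_i\geq2^{-4J-39}$. By \eqref{limit:bad} and the strong law of large numbers, almost surely,
\[
  \liminf_{n\to\infty}\frac1n\log_2(\xi_1\cdots\xi_n)\geq1-(4J+40)\,\Prob(\text{a stage is bad})>0.
\]
As the stages have bounded length, $\|x^k\|$ grows exponentially.
\end{proof}

\bigskip
This settles (Q2). We say that a law \emph{guarantees the exponent} $r$ on a class of problems if
\[
  \limsup_{k\to\infty}\frac1k\log d(x^k,Z)\leq-r\qquad\text{almost surely}
\]
for every problem of this class, in every Hilbert space and from every starting point.

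\begin{corollary}[Optimal Rate]\label{cor:rate}
Consider all the laws on $[1,\infty)$.
\begin{enumerate}
\item[$\mathrm{(i)}$] For method \eqref{int:xk} on $\kappa$-linearly regular pairs, the supremum of the guaranteed exponents is
\[
  \kappa^{-2}\exp\big((\log\kappa)^{1/2+o(1)}\big)\qquad\text{as }\kappa\to\infty.
\]
\item[$\mathrm{(ii)}$] For gradient descent on $\frac1K$-strongly convex functions with $1$-Lipschitz gradients, it is
\[
  K^{-1}\exp\big((\log K)^{1/2+o(1)}\big)\qquad\text{as }K\to\infty.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The assumption of Theorem \ref{thm:main} (iii) holds in case (ii). By \eqref{eq:MAP}, it also holds in case (i) with $K=2\kappa^2$. Example \ref{ex:law}, with $\alpha$ arbitrarily close to $\frac12$, gives the lower estimates. The upper estimates follow from Theorem \ref{thm:limit}, where in case (i) we take $K=\kappa^2/9$ and use Lemma \ref{lem:embed}.
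\end{proof}

\begin{remark}[Arcsine Step Sizes]\rm
If $1/\lambda$ has the arcsine law on $(1/K,1)$, then $1\leq\lambda\leq K$ and $M(K)=\E\lambda=\sqrt K$. For large $K$, this exceeds $\Gamma(K)$. By Theorem \ref{thm:limit}, the method of \cite{Kal17,AP24} then diverges almost surely for some $\frac1K$-strongly convex function on $\ell^2$ with a $1$-Lipschitz gradient. On the other hand, the deterministic silver schedule \cite{AP25} has an exponent of order $K^{-0.786\ldots}$ on this class. In view of Corollary \ref{cor:rate}, no independent and identically distributed steps $\lambda_k\geq1$ can match it.
\end{remark}

\begin{remark}[Scope of the Results]\rm
\begin{enumerate}
\item[(a)] Theorem \ref{thm:main} uses integer parameters in order to compare $V^{[m]}$ with $V^m$. Theorems \ref{thm:div} and \ref{thm:limit} and Corollary \ref{cor:rate} have no such restriction. We have not considered parameters below one.
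\item[(b)] Corollary \ref{cor:proj} does not decide the borderline case where $\mathcal E_2<\infty$ and $\mathcal E_s=\infty$ for all $s<2$.
\item[(c)] Our divergent examples are infinite-dimensional. We have made no attempt to optimize the constants, and the speed-up \eqref{int:factor} is an asymptotic statement.
\end{enumerate}
\end{remark}

\end{document}
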